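# The Value of Information on Neighboring Coefficients in Sparse Wavelet Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A neighborhood rule estimates each block of wavelet coefficients from the data in a larger window, and the windows may overlap. We study the minimax risk $R$ among all rules with given windows, in Gaussian white noise, over an arbitrary solid orthosymmetric class with ideal risk $D$. Our bounds are nonasymptotic. They are asymptotically exact when $R/D\to\infty$, provided either that the overlap is bounded or that the logarithms of the window size and the overlap are $o(R/D)$. The risk is then the largest energy of a signal that can be hidden from every window. If also $\sum_i\log(1+\theta_i^2)=o(R)$ uniformly over the class, it is twice the largest total information in the blocks conditional on their neighbors. Under the logarithmic condition we give a deterministic formula for $R$ and a thresholding rule that attains it. For classes homogeneous within resolution levels, the thresholds can be chosen from the data if the number of levels is $o(R)$.

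**Keywords:** Block thresholding; Overlapping windows; Minimax risk; Conditional information; Unconditional basis; Adaptivity.

**AMS Subject Classification:** Primary 62C20, Secondary 62G08, 62B10.

## 1 Introduction

Suppose that a function is observed at $n$ equally spaced points, with independent normal errors of known variance $\sigma^2$. After an orthogonal wavelet transform and division by $\sigma$, the data are

$$y_i=\theta_i+z_i,\qquad i=1,\dots,n, \tag{1}$$

with $z_i$ independent $N(0,1)$. The average squared error at the design points is $\sigma^2/n$ times $\|\hat\theta-\theta\|^2$.

Large wavelet coefficients tend to occur together. Block thresholding, studied by Hall, Kerkyacharian and Picard [16] and Cai [2], treats disjoint groups of coefficients jointly. Cai and Silverman [4] let the decision about a block depend also on coefficients outside it. Their NeighBlock and NeighCoeff estimators use the sum of squares over overlapping windows, and performed very well in their simulations. This raises two questions. How much is the information in a given system of windows worth? Is the sum of squares the right way to use it?

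The usual theory does not answer these questions. It concerns adaptation over Besov bodies, as in [4], [3] and [5]. A Besov body is unchanged when the coefficients within a level are permuted, so it has no notion of adjacency. Exact minimax constants are known for particular sparse classes, such as $\ell_p$ balls [1, 9] and signals that are sparse in prescribed disjoint blocks [11]. For general classes, entropy methods give the order of the risk of unrestricted estimators [18, 22]. Sivaramakrishnan and Weissman [20] construct estimators that compete with the best sliding-window rule, which leaves open how good that rule is.

We consider all measurable rules that use given windows, and all classes that are closed under reducing the magnitudes of coefficients. These are the classes associated with unconditional bases [7]. The minimax risk $R$ of such rules is known to lie between a constant multiple of the ideal risk $D$ and $(2\log n+1)(D+1)$ [8, 12]. We locate it within this range. The answer is asymptotically exact when $R/D\to\infty$ and either the overlap is bounded or the logarithms of the window size and overlap are $o(R/D)$. The first alternative includes both geometries of [4]. If also $\sum_i\log(1+\theta_i^2)=o(R)$ uniformly over the class, then

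$$R\sim 2\sup_\pi\sum_b I(\theta_b;y_b\mid y_{B\setminus b}). \tag{2}$$

Here $b$ is a block, $B$ is its window, and $\pi$ is a prior on the class. Thus, to first order, neighbors lower the risk by two for each nat by which they lower the maximal conditional information.

Section 2 sets up the problem and defines an estimator, NeighScreen. Section 3 gives (2) and two other descriptions of $R$. Section 4 shows that NeighScreen attains $R$ under the logarithmic condition. It also shows that, whenever $R/D\to\infty$, the hard thresholding form of NeighCoeff with suitable thresholds is asymptotically minimax among all rules with its windows. Section 5 finds the largest possible gain from sliding windows and from overlap. Proofs are in Section 6.

## 2 The estimation method

### 2.1 Notation and conventions

A *scheme* $\mathcal B$ is a partition of $\{1,\dots,n\}$ into *cores* $b$, together with a *window* $B\supseteq b$ for each core. The *rim* of $b$ is $\partial b=B\setminus b$. Let $L$ be the largest size of a window. The *overlap* $\kappa$ is the largest number of cores whose windows contain a given index.

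A *$\mathcal B$-rule* is an estimator for which every $\hat\theta_b$ is a measurable function of $y_B$. Term-by-term rules and disjoint block rules have $\kappa=1$. NeighCoeff has $\kappa=L=3$, and NeighBlock has bounded $\kappa$ and $L\approx\log n$. Windows may have any shape, and may include parents, children or neighbors in an image.

Absolute values, minima, positive parts and inequalities between vectors are taken coordinatewise. A set $\Theta\subseteq\mathbb R^n$ is *solid orthosymmetric*, or simply *solid*, if $\theta\in\Theta$ and $|v|\le|\theta|$ imply $v\in\Theta$. Throughout, $\Theta$ is solid and contains a nonzero vector. It need not be convex. Put

$$D=\sup_{\theta\in\Theta}\sum_i(\theta_i^2\wedge1),\qquad M(\hat\theta)=\sup_{\theta\in\Theta}E\|\hat\theta-\theta\|^2,\qquad R=\inf_{\mathcal B\text{-rules}}M(\hat\theta),$$

and $\rho=R/D$. Our remainder terms are

$$\mathcal E_1=D\log(1+\kappa L+\rho),\qquad \mathcal E_2=\kappa D\log(1+\kappa+\rho),\qquad \mathcal E=\mathcal E_1\wedge\mathcal E_2. \tag{3}$$

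The letter $C$ denotes absolute constants. In asymptotic statements both $\Theta$ and $\mathcal B$ may vary with $n$. If $\rho\to\infty$, then $\mathcal E_1=o(R)$ when $\log(\kappa L)=o(\rho)$, and $\mathcal E_2=o(R)$ when $\kappa=o(\rho/\log\rho)$.

The cores are grouped into $J$ *levels*, normally the resolution levels. The problem is *homogeneous* if some group of permutations of the indices preserves $\Theta$, permutes the pairs $(b,B)$, and has the levels as its orbits on the cores. Periodic sliding windows within levels are an example, when $\Theta$ is invariant under rotation of each level.

Soft thresholding is written $\eta_t(x)=\operatorname{sgn}(x)(|x|-t)_+$.

### 2.2 The NeighScreen procedure

Given a scheme, proceed as follows.

1. Compute the standardized wavelet coefficients (1).

2. Screen them at a low threshold:
$$u_i=\eta_a(y_i),\qquad a=3+2\sqrt{\log(\kappa L)}.$$

3. Keep or discard each screened core according to the energy in its window:
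$$\hat\theta_b=u_b\,1\{\|u_B\|>\lambda_b\}. \tag{4}$$

4. Multiply by $\sigma$ and invert the wavelet transform.

We use two choices of thresholds.

*Fixed thresholds.* The numbers $\lambda_b\in[0,\infty]$ are given in advance. The resulting $\mathcal B$-rule is denoted by $\hat\theta^\lambda$.

*Empirical thresholds.* On a level with $m$ cores, let $N(t)$ count the cores with $\|u_B\|>t$. Use on that level the common threshold

$$\hat t=\min\{t\in\{0,1,2,\dots\}:N(t)\ge me^{-t^2/2}\}, \tag{5}$$

with $\min\emptyset=\infty$. The resulting estimator is denoted by $\hat\theta^*$.

**Remark 1.** The estimator $\hat\theta^*$ does not depend on $\Theta$. It is not strictly a $\mathcal B$-rule, because it estimates one number per level. For interval windows it takes $O(n)$ operations.

**Remark 2.** Thresholding before summing squares is a familiar device in testing [13]. Rule (5) is a discretized false discovery rate threshold of the kind analyzed for single coefficients in [1]. The numerical constants are chosen for the proofs and have not been tuned for small samples.

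## 3 The minimax risk of a scheme

### 3.1 Conditional information

Define

$$\mathcal I=\sup_\pi\sum_b I(\theta_b;y_b\mid y_{\partial b}),\qquad \Delta=\sup_{\theta\in\Theta}\sum_i\log(1+\theta_i^2),$$

where $\pi$ ranges over finitely supported priors on $\Theta$. Each summand of $\mathcal I$ is the conditional entropy of the noisy core given its rim, less the entropy of the noise. Sums of this kind are local versions of the erasure information of Verdú and Weissman [21].

**Theorem 1** *For every scheme and every bounded solid class,*

$$\sqrt R\le\sqrt{2\mathcal I}\le\sqrt R+C\sqrt{\mathcal E+\Delta}.$$

*In particular, (2) holds whenever $\mathcal E+\Delta=o(R)$.*

The first inequality follows from the identity of Guo, Shamai and Verdú [15], so the substance of the theorem is the second. The term $\Delta$ accounts for coding the values of very large coefficients, which are easy to estimate. It is often of order $D$. For example, $\Delta\le 4D/p$ on $\{\sum_i|\theta_i|^p\le K\}$ when $0<p\le2$ and $1\le K\le n$.

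### 3.2 Signals hidden from every window

The second description involves only comparisons of magnitudes, and allows unbounded classes.

Let $v\ge0$ be a random vector with values in $\Theta$. We call $v$ *hidden* if, for each core $b$, it can be coupled with a random set $A_b\subseteq\partial b$ and a vector $\xi^b=(\xi^b_i)_{i\in B}$ so that:

- the $\xi^b_i$ are independent copies of $|z_1|$, and $\xi^b$ is independent of $A_b$;
- $v_i\le\xi_i^b$ for all $i\in B\setminus A_b$;
- $\sum_bE|A_b|\le\kappa D$.

In each window, then, the signal lies below pure noise once a few rim positions have been disclosed. Overlapping windows may use different noise vectors. Put

$$W=\sup\{E\|v\|^2:v\text{ is hidden}\}.$$

Fix any ordering within each core. The *context* $P(i)$ of $i\in b$ consists of $\partial b$ and the predecessors of $i$ in $b$.

**Theorem 2** *For every scheme and every solid class,*

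$$|\sqrt R-\sqrt W|\le C\sqrt{\mathcal E}.$$

*Moreover, there are measurable thresholds $t_i=t_i(y_{P(i)})\in[0,\infty]$, depending on the class, for which $\hat\theta_i=\eta_{t_i}(y_i)$ satisfies $\sqrt{M(\hat\theta)}\le\sqrt R+C\sqrt{\mathcal E}$.*

When $\mathcal E=o(R)$, it therefore suffices to use the neighbors to set a threshold. This is the principle behind [4], and behind the context modeling of Chang, Yu and Vetterli [6].

### 3.3 A deterministic formula

Call $\lambda=(\lambda_b)$ *feasible* if $\sum_be^{-\lambda_b^2/2}\le D$. Call a vector $v$ *$\lambda$-quiet* if

$$\|v_B\|\le\lambda_b\quad\text{for every core } b\text{ with }v_b\ne0.$$

A window whose core is zero is unconstrained. Define

$$H(\lambda)=\sup\{\|v\|^2:v\in\Theta\text{ is }\lambda\text{-quiet}\},\qquad V=\inf_{\lambda\text{ feasible}}H(\lambda).$$

**Theorem 3** *For every scheme and every solid class,*

$$|\sqrt R-\sqrt V|\le C\sqrt{\mathcal E_1}.$$

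*In a homogeneous problem, this remains true when the infimum is restricted to thresholds that are constant on each level. If in addition there is a single level, with $m$ cores, then $V$ may be replaced by $H(\lambda^0)$, where all entries of $\lambda^0$ equal $\{2\log_+(m/D)\}^{1/2}$.*

When $\rho$ is of order $\log n$, this determines $R$ to first order for every scheme with $\kappa L=n^{o(1)}$, including sliding windows of length $n^{o(1)}$.

**Remark 3.** The theorems do not give exact constants when $\rho$ stays bounded. This is the case for the fixed Besov bodies of [4], on which tuned term-by-term rules already have risk of order $D$ [10]. They also leave open the exact constant when both remainders in (3) are large, as for sliding windows of polynomial length.

## 4 Optimality of the NeighScreen and NeighCoeff estimators

### 4.1 Minimaxity and adaptation

**Theorem 4** *Consider any scheme and any solid class.*

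*(i) For every feasible $\lambda$,*
$$\sqrt{M(\hat\theta^\lambda)}\le\sqrt{H(\lambda)}+Ca\sqrt D.$$
*For a suitable feasible $\lambda$, the right side is at most $\sqrt R+C\sqrt{\mathcal E_1}$.*

*(ii) For every feasible $\lambda$ that is constant on each level,*
$$\sqrt{M(\hat\theta^*)}\le\sqrt{H(\lambda)}+C(a\sqrt D+\sqrt J).$$
*In a homogeneous problem, therefore,*
$$\sqrt{M(\hat\theta^*)}\le\sqrt R+C\sqrt{\mathcal E_1+J}.$$

Thus one estimator has maximum risk at most $(1+o(1))R$ on all homogeneous classes with $\mathcal E_1+J=o(R)$. Its competitors may be arbitrary functions of the same windows, designed with knowledge of the class.

### 4.2 The NeighCoeff estimator

For short windows the screening step can be omitted. What remains is the hard thresholding variant mentioned in Section 4 of [4], with different thresholds.

**Theorem 5** *For any scheme, solid class and feasible $\lambda$, the rule*

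$$\hat\theta_b=y_b\,1\{\|y_B\|>\lambda_b+\sqrt L+2\}$$

*satisfies $\sqrt{M(\hat\theta)}\le\sqrt{H(\lambda)}+C\sqrt{\kappa LD}$. If $\kappa$ and $L$ are bounded and $\rho\to\infty$, suitable thresholds give $M(\hat\theta)\sim R$.*

For example, on every rotation-invariant solid class in $\mathbb R^n$ with $\rho\to\infty$, the rule that keeps $y_i$ when

$$(y_{i-1}^2+y_i^2+y_{i+1}^2)^{1/2}>\sqrt{2\log(n/D)}+\sqrt3+2$$

is asymptotically minimax among all rules based on these three observations.

## 5 Comparison of schemes

Let $R_0$ be the minimax risk for the scheme with the same cores and no rims. For sliding windows this is the term-by-term minimax risk. For overlapping blocks it is the minimax risk of disjoint block rules.

In parts (ii) and (iii) below the indices lie on a circle. The class $\Theta_{K,s}$ consists of the vectors supported on a union of $K$ arcs of length $s$, and $n/K\to\infty$.

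**Theorem 6** *(i) Suppose the cores can be colored with $\nu$ colors so that no window meets a second core of its own core's color. Then $R\le R_0\le\nu R$ for every solid class.*

*(ii) Take singleton cores and windows of fixed radius $k$, with $k+1$ dividing $n$. Then (i) applies with $\nu=k+1$, and on $\Theta_{K,k+1}$,*
$$R\sim2K\log(n/K),\qquad R_0\sim2(k+1)K\log(n/K).$$

*(iii) Take consecutive cores of length $L_0$, with $2L_0$ dividing $n$, each extended by $L_1$ on both sides, where $1\le L_1\le L_0$. Then (i) applies with $\nu=2$. If $\log L_0=o(\log(n/K))$, then on $\Theta_{K,2}$,*
$$R\sim2K\log(n/K),\qquad R_0\sim4K\log(n/K).$$

For these periodic versions of the two geometries in [4], looking outside the core can halve the minimax risk, and on no solid class can it do more.

## 6 Proofs

### 6.1 Preliminaries

Write $\|X\|_*=(E\|X\|^2)^{1/2}$, $g=\kappa L$ and $\ell(x,y)=\exp(xy-x^2/2)$. All priors are finitely supported. Note that $\mathcal E\ge D\log2$ and $W\le n$.

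A vector $\theta\in\Theta$ has at most $D$ entries exceeding one in magnitude, and at most $\kappa D$ windows contain such an entry. For $z$ independent of $\theta$,

$$\big\||\theta|\wedge c\big\|\le c\sqrt D\quad(c\ge1),\qquad \big\||\theta|\wedge(|z|+c)\big\|_*\le(c+1)\sqrt D\quad(c\ge0). \tag{6}$$

If $v'=(|v|-c)_+$ and $v'_B\ne0$, then $\|v_B\|^2\ge\|v'_B\|^2+2c\|v'_B\|_1+c^2\ge(\|v'_B\|+c)^2$. Hence $v'$ is $\lambda$-quiet whenever $v$ is $(\lambda+c)$-quiet, and

$$\sqrt{H(\lambda+c)}\le\sqrt{H(\lambda)}+c\sqrt D\qquad(c\ge1). \tag{7}$$

Let $\phi$ be the normal density and $\Psi(x)=P(|z_1|>x)$. The usual tail bound and the inequality $\Psi(x)\ge2\phi(x+1)$ give

$$2e^{-(x+2)^2/2}\le\Psi(x)\le e^{-x^2/2}\qquad(x\ge0). \tag{8}$$

We use the minimax theorem of Fan [14] in the following form. If $\mathcal Q$ is compact and convex, and each $F(\cdot,\theta)$ is finite, convex and lower semicontinuous, then

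$$\min_{q\in\mathcal Q}\sup_{\theta\in\Theta}F(q,\theta)=\sup_\pi\min_{q\in\mathcal Q}E_\pi F(q,\theta). \tag{9}$$

One application is to families $q=(q_i)$ of measurable functions of prescribed coordinates of $y$, with values in a fixed compact interval. Take $F(q,\theta)=\sum_iE_\theta f(q_i,\theta_i)$, with $f$ continuous and convex in its first argument. These families form a weakly compact convex set in $L^2$ of the standard Gaussian measure. The functional $F(\cdot,\theta)$ is convex and, by dominated convergence, norm continuous. It is therefore weakly lower semicontinuous, and (9) applies.

**Lemma 1** *Let $h=a-1$, $\zeta=(|z|-h)_+$ and $\beta=1/(3g)$. For every window and every $t\ge0$,*

$$P(\|\zeta_B\|>t)\le\beta e^{-t^2/2-t},\qquad E\|\zeta_B\|^21\{\|\zeta_B\|>t\}\le\beta e^{-t^2/2}.$$

*Proof.* On $(0,\infty)$, $\zeta_i$ has density $2\phi(x+h)$. Since $h=2+2\sqrt{\log g}$,

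$$E[e^{\zeta_i^2/2+\zeta_i};\zeta_i>0]\le\frac{e^{-h^2/2}}{h-1}\le e^{-2}g^{-2}.$$

Summing over the nonempty possible supports of $\zeta_B$, and using $\|\zeta_B\|\le\|\zeta_B\|_1$, gives

$$E[e^{\|\zeta_B\|^2/2+\|\zeta_B\|};\zeta_B\ne0]\le(1+e^{-2}g^{-2})^L-1\le\beta.$$

Both claims follow, the second because $x^2\le e^x$ for $x\ge0$. ∎

### 6.2 From priors to hidden signals

Given a prior, define

$$q_i=E[\theta_i^2\wedge1\mid y_{P(i)}],\qquad t_i=\{2\log(1/q_i)\}^{1/2}. \tag{10}$$

Then $\sum_iEq_i\le D$. The next lemma shows that the part of the signal below these thresholds is nearly hidden.

**Lemma 2** *For every prior, $\big\||\theta|\wedge t\big\|_*\le\sqrt W+3\sqrt D$.*

*Proof.* Put $v=\big((|\theta|\wedge t)-|z|-2\big)_+$, which lies in $\Theta$. By (6), it suffices to show that $v$ is hidden. Fix a core $b$.

On the core we use Rosenblatt's transformation [19]. For $i\in b$, let $G_i(x)=P(|y_i|>x\mid y_{P(i)})$, and define $\xi_i$ by $\Psi(\xi_i)=G_i(|y_i|)$. Each $\xi_i$ is half-normal and independent of $y_{P(i)}$. Thus the $\xi_i$, $i\in b$, are independent of one another and jointly independent of $y_{\partial b}$.

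Given $\theta_i$, the density of $|y_i|$ is $2\phi(x)e^{-\theta_i^2/2}\cosh(\theta_ix)$, which is at least $e^{-\theta_i^2/2}$ times the half-normal density. Since $z_i$ is independent of $(\theta,y_{P(i)})$, it follows that $G_i(x)\le\Psi(x)+q_i$. By (8),

$$2e^{-(\xi_i+2)^2/2}\le G_i(|y_i|)\le2e^{-(|y_i|\wedge t_i)^2/2}.$$

Hence $\xi_i\ge(|y_i|\wedge t_i)-2$, and so $\xi_i\ge v_i$.

On the rim, draw $\theta'$ from the posterior given $y_{\partial b}$, conditionally independently of $(\theta,y)$. Set

$$A_b=\{j\in\partial b:|\theta'_j|>1\},\qquad\xi_j=|y_j-\theta'_j|\quad(j\in\partial b).$$

The pair $(\theta',y_{\partial b})$ has the law of $(\theta,y_{\partial b})$. Therefore $\xi_{\partial b}$ has independent half-normal entries and is independent of $A_b$. The variables $\xi_i$ on the core are jointly independent of $(\theta',y_{\partial b})$, so the whole vector $\xi_B$ has the required law and is independent of $A_b$.

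For $j\in\partial b\setminus A_b$ we have $\xi_j\ge|\theta_j|-|z_j|-1$, whence $\xi_j\ge v_j$. Finally,
$$\sum_bE|A_b|=\sum_bE\#\{j\in\partial b:|\theta_j|>1\}\le\kappa D.$$
∎

**Lemma 3** *There are thresholds $t_i(y_{P(i)})$ for which soft thresholding has maximum risk at most $(\sqrt W+3\sqrt D)^2+6D$.*

*Proof.* For $q\in[0,1]$, put $t^2=2\log(1/q)$ and

$$\Lambda(q,x)=2\log\frac{1+q}{q+e^{-x^2/2}}.$$

This function is nonnegative, continuous and convex in $q$. Comparing the denominator with the larger of its two terms gives

$$(x^2\wedge t^2)-2(x^2\wedge1)\le\Lambda(q,x)\le(x^2\wedge t^2)+2q. \tag{11}$$

The risk $r(x,t)$ of $\eta_t$ at mean $x$ satisfies $r(x,t)\le\{r(0,t)+x^2\}\wedge(1+t^2)$ [8]. Also $r(0,t)=2\int_0^\infty s^2\phi(s+t)\,ds\le q$. Consequently

$$r(x,t)\le q+\Lambda(q,x)+3(x^2\wedge1).$$

Let $q_i$ be arbitrary $[0,1]$-valued functions of $y_{P(i)}$. Conditioning on the context shows that the associated estimator has risk at most $F(q,\theta)+3D$, where

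$$F(q,\theta)=\sum_iE_\theta\{q_i+\Lambda(q_i,\theta_i)\}.$$

For any prior, the choice (10) gives $E_\pi F\le(\sqrt W+3\sqrt D)^2+3D$, by (11) and Lemma 2. Now apply (9). ∎

### 6.3 Hidden signals cannot be estimated

We compare the signal with a posterior draw, using a change of measure. This is inspired by the planting argument of Mossel, Niles-Weed, Sun and Zadik [17] for random sets. Here we must also handle unequal amplitudes and the information carried by the disclosed part of the rim.

**Lemma 4** $\sqrt W\le\sqrt R+C\sqrt{\mathcal E_2}$.

*Proof.* We may assume $W>0$. Put

$$\tau=e+W/D,\qquad c=\sqrt{\log\tau},\qquad\varepsilon=(\kappa D\log\tau/W)^{1/2}.$$

We shall prove that $R\ge(1-9\varepsilon)W$, for which we may assume $\varepsilon<1$.

Let $v$ be hidden. Capping and rounding down preserve this property, so we may suppose that $v$ takes finitely many values and that $E\|v\|^2$ is arbitrarily close to $W$. Use the prior

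$$\theta=(1-\varepsilon)(v-c)_+.$$

Its support $S$ has at most $D$ elements.

*Change of measure.* Fix $b$, and write $A=A_b$ and $O=B\setminus A$, so that $b\subseteq O$. Take the observation noise independent of $(v,A,\xi^b)$. Given $A$, let $\pi_A$ be the law of $\theta_B$. Let $\mu_A$ be the product of standard Gaussian measure on $\mathbb R^O$ and $(2\pi)^{-|A|/2}$ times Lebesgue measure on $\mathbb R^A$. When $\theta_B=x$, the $\mu_A$-density of $y_B$ is

$$f_x(y)=e^{-\|y_A-x_A\|^2/2}\prod_{i\in O}\ell(x_i,y_i).$$

Put $f=\sum_x\pi_A(x)f_x$. Draw $\theta'$ from the posterior of $\theta_B$ given $(A,y_B)$, conditionally independently of $\theta$. Define

$$\psi(x)=\frac{x^2}{2(1-\varepsilon)}+cx,\qquad \Gamma=\sum_{i\in S\cap O}\Big\{\psi(\theta'_i)-\log\ell(\theta'_i,y_i)-\tfrac12\log\tfrac1\varepsilon\Big\}.$$

The posterior mass at $x$ is $\pi_A(x)f_x/f$. In $f_xe^\Gamma$, evaluated at $\theta'=x$, the likelihood factors on $S\cap O$ cancel. Those on $O\setminus S$ have mean one, and the factor on $A$ is at most one. Thus

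$$E[f(y)e^\Gamma\mid A,\theta]\le\varepsilon^{|S\cap O|/2}\sum_x\pi_A(x)\exp\Big\{\sum_{i\in S\cap O}\psi(x_i)\Big\}\le1. \tag{12}$$

For the last step, observe that $\psi(\theta_i)=(1-\varepsilon)(v_i^2-c^2)_+/2\le(1-\varepsilon)(\xi_i^b)^2/2$ on $O$. Given $A$, the $\xi_i^b$ are independent, with $Ee^{(1-\varepsilon)(\xi_i^b)^2/2}=\varepsilon^{-1/2}$. So the sum over $x$ is at most $\varepsilon^{-|T|/2}$ for any fixed set $T\subseteq O$ in place of $S\cap O$.

By (12) and Jensen's inequality, $E\Gamma\le-E\log f(y)$. The function $\tau^{-|A|/2}e^{-\|y_A\|^2/(2\tau)}$ is another $\mu_A$-density. Nonnegativity of relative entropy therefore gives

$$E\Gamma\le\tfrac12E|A|\log\tau+\frac{E\|\theta_A\|^2+E|A|}{2\tau}. \tag{13}$$

*The common energy of $\theta$ and $\theta'$.* The triple $(A,\theta',y_B)$ has the law of $(A,\theta_B,y_B)$. Hence $z'=y_B-\theta'$ is standard normal and independent of $\theta'$. Since $\theta'\ge0$,

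$$\psi(\theta'_i)-\log\ell(\theta'_i,y_i)\ge\tfrac\varepsilon2\theta_i'^2-\theta'_i(z'_i-c)_+.$$

Put $U_b=E\sum_{i\in S\cap O}\theta_i'^2$. As $E(z_i'-c)_+\le\tau^{-1/2}$,

$$\tfrac\varepsilon2U_b\le E\Gamma+\tau^{-1/2}E\|\theta_B\|_1+\tfrac12E|S\cap B|\log\tfrac1\varepsilon.$$

Now sum over $b$ and use (13). The sums of $E|A_b|$ and of $E|S\cap B|$ are each at most $\kappa D$. The sums of $E\|\theta_B\|^2$ and $E\|\theta_B\|_1$ are at most $\kappa W$ and $\kappa\sqrt{DW}$. Also $\varepsilon^{-2}\le\tau$. We obtain

$$\tfrac\varepsilon2\sum_bU_b\le\kappa D\big(\tfrac12\log\tau+\tfrac12+1+\tfrac14\log\tau\big)\le\tfrac94\varepsilon^2W. \tag{14}$$

*The risk.* A $\mathcal B$-rule estimates $\theta_b$ by a function of $y_B$. Its Bayes risk on $b$ is at least that of the posterior mean given $(A,y_B)$, namely $E\|\theta_b\|^2-E\langle\theta_b,\theta'_b\rangle$. Apply $2xx'\le x^2+x'^2$ on the common support, and use the exchangeability of $\theta_B$ and $\theta'$. This gives $E\langle\theta_b,\theta'_b\rangle\le U_b$. Hence, by (14),

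$$R\ge E\|\theta\|^2-\tfrac92\varepsilon W.$$

By (6), $\|\theta\|_*\ge(1-\varepsilon)(\|v\|_*-c\sqrt D)$, and $c\sqrt D\le\varepsilon\sqrt W$. Letting $E\|v\|^2\to W$ yields $R\ge\{(1-\varepsilon)^4-\frac92\varepsilon\}W\ge(1-9\varepsilon)W$.

It follows that $\sqrt W\le\sqrt R+9\sqrt{\kappa D\log\tau}$. Squaring gives $\tau\le e+2\rho+162\kappa\sqrt\tau$, so that $\tau\le C(\rho+\kappa^2)$. Therefore $\log\tau\le C\log(1+\kappa+\rho)$, which completes the proof. ∎

### 6.4 Thresholds on the window energy

**Lemma 5** $\sqrt W\le\sqrt V+a\sqrt D$.

*Proof.* Let $v$ be hidden, let $\lambda$ be feasible, and put $x=(v-h)_+$ with $h=a-1$. The restriction of $x$ to the cores with $\|x_B\|\le\lambda_b$ is $\lambda$-quiet, so its squared norm is at most $H(\lambda)$.

For a given core, put $\zeta=(\xi^b-h)_+$. Always $x_b\le\zeta_b$, and $x_B\le\zeta_B$ when $A_b=\emptyset$. Lemma 1 and the independence of $\xi^b$ and $A_b$ give

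$$E\|x_b\|^21\{\|x_B\|>\lambda_b\}\le\beta e^{-\lambda_b^2/2}+\beta P(A_b\ne\emptyset).$$

These terms sum to at most $\beta(1+\kappa)D\le D$. By (6), $\|v\|_*\le\sqrt{H(\lambda)}+\sqrt D+h\sqrt D$. ∎

**Lemma 6** *There is a feasible $\lambda$ with $\sqrt{H(\lambda)}\le\sqrt R+C\sqrt{\mathcal E_1}$. In a homogeneous problem it can be taken constant on each level.*

*Proof.* Put $\delta=1/(2+2\rho)$ and $c^2=8\log(2g/\delta)$. Then $(L+1)e^{-c^2/8}\le\delta$ and $2\kappa e^{-c^2/2}\le\delta$. Let $\mathcal Q$ be the set of vectors $(q_b)$ with $0\le q_b\le1$ and $\sum_bq_b\le2\kappa D$. Define

$$F(q,\theta)=\sum_b\|(|\theta_b|-c)_+\|^2\,\big(1-q_be^{\|\theta_B\|^2/2}\big)_+,$$

which is continuous and convex in $q$.

*A bound for each prior.* Given a prior, set $q_b=1\wedge2P(\max_{i\in B}|\theta_i|>c)$. Then $q\in\mathcal Q$. Define a new random element of $\Theta$ by

$$x_b=(|\theta_b|-c)_+\,1\{q_be^{\|\theta_B\|^2/2}<1\}.$$

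Clearly $F(q,\theta)\le\|x\|^2$. We bound the Bayes risk for estimating $x$ from $y=x+z$.

Fix a core with $P(x_b\ne0)>0$. Then $q_b<1$ and $P(x_B\ne0)\le q_b/2$. Let $\pi'$ be the law of $x_B$ given that it is nonzero. Bayes' formula gives

$$\omega:=P(x_B\ne0\mid y_B)\le q_b\sum_{x'}\pi'(x')\prod_{i\in B}\ell(x'_i,y_i).$$

Condition on a value of $\theta$ with $x_b\ne0$, and let $S$ be the support of $x_B$. On $S$ use $\ell(x_i',y_i)\le e^{y_i^2/2}$. The factors off $S$ have mean one, so

$$E[\omega\mid\theta,z_S]\le1\wedge q_be^{\|y_S\|^2/2}.$$

Except with probability at most $Le^{-c^2/8}$, we have $|z_i|\le c/2$ throughout $S$. On that event, $y_i^2\le(|\theta_i|-c/2)^2\le\theta_i^2-3c^2/4$ for $i\in S$. Since $S$ is nonempty and $q_be^{\|\theta_B\|^2/2}<1$,

$$E[\omega\mid\theta]\le Le^{-c^2/8}+e^{-3c^2/8}\le\delta.$$

The conditional Cauchy–Schwarz inequality now yields

$$E\|E[x_b\mid y_B]\|^2\le E[\omega\|x_b\|^2]\le\delta E\|x_b\|^2.$$

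Summing over the cores, we obtain $R\ge(1-\delta)E\|x\|^2\ge(1-\delta)EF(q,\theta)$.

*Choice of thresholds.* By (9), some $q\in\mathcal Q$ satisfies $\sup_\theta F(q,\theta)\le R/(1-\delta)$. In a homogeneous problem this supremum is a convex, group-invariant function of $q$. Averaging over the group then makes $q$ constant on each level.

Put $\lambda_b^2=2\log(2\kappa/q_b)$. These thresholds are feasible. Let $v\in\Theta$ be $\lambda$-quiet, and put $\theta=(|v|-c)_+$. If $\theta_b\ne0$, then $\|\theta_B\|^2\le\lambda_b^2-c^2$, and so

$$q_be^{\|\theta_B\|^2/2}\le2\kappa e^{-c^2/2}\le\delta.$$

This also holds when $q_b=0$. Hence $(1-\delta)\|(|v|-2c)_+\|^2\le F(q,\theta)\le R/(1-\delta)$. By (6),

$$\|v\|\le\frac{\sqrt R}{1-\delta}+2c\sqrt D\le\sqrt R+(2c+1)\sqrt D.$$

Finally, $c^2D\le C\mathcal E_1$. ∎

### 6.5 Proofs of Theorems 1–3

Lemma 3 gives $\sqrt R\le\sqrt W+C\sqrt D$. Together with Lemmas 5 and 6, this gives

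$$\sqrt R-C\sqrt D\le\sqrt W\le\sqrt V+a\sqrt D\le\sqrt R+C\sqrt{\mathcal E_1}, \tag{15}$$

since $a^2D\le C\mathcal E_1$. Theorem 2 follows from (15) and Lemmas 3 and 4.

The first claim of Theorem 3 is contained in (15), and the homogeneous version follows from Lemma 6. With a single level, $\lambda^0$ is the smallest feasible constant threshold. Since $H$ is nondecreasing, the last claim follows.

We turn to Theorem 1. For a finitely valued random vector $X$ and independent standard normal $z$, the identity of [15] states that

$$I(X;X+z)=\tfrac12\int_0^1E\|X-E[X\mid\sqrt sX+z]\|^2\,ds.$$

The integrand is nonincreasing in $s$. Applying this conditionally on $y_{\partial b}$ gives

$$E\|\theta_b-E[\theta_b\mid y_B]\|^2\le2I(\theta_b;y_b\mid y_{\partial b}).$$

As $\Theta$ is bounded, estimates may be confined to a compact interval. Then (9) gives $R\le2\mathcal I$.

For the converse, fix a prior and define $q_i,t_i$ by (10). By the chain rule,

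$$\sum_bI(\theta_b;y_b\mid y_{\partial b})=\sum_iI(\theta_i;y_i\mid y_{P(i)})\le\sum_iE\,\mathrm{KL}(N(\theta_i,1)\,\|\,Q_i)$$

for any densities $Q_i$ depending on $y_{P(i)}$. Choose $Q_i=(\phi+q_i\gamma)/(1+q_i)$, where $\gamma$ is the standard Cauchy density. Jensen's inequality gives $\mathrm{KL}(N(x,1)\|\gamma)\le\log(2+x^2)$. Bounding $Q_i$ below by either of its two components, we find

$$\begin{aligned}2\,\mathrm{KL}(N(\theta_i,1)\,\|\,Q_i)&\le2q_i+\min\{\theta_i^2,\ t_i^2+2\log(2+\theta_i^2)\}\\&\le2q_i+(\theta_i^2\wedge t_i^2)+4\log(1+\theta_i^2).\end{aligned}$$

By Lemma 2, $2\mathcal I\le(\sqrt W+3\sqrt D)^2+2D+4\Delta$. Theorem 2 completes the proof. ∎

### 6.6 Proofs of Theorems 4 and 5

Fix $\theta\in\Theta$. Put $w=|\theta|\wedge|u|$, and let $\zeta$ be as in Lemma 1. Soft thresholding satisfies

$$|\theta_i|-w_i\le|\theta_i|\wedge(|z_i|+a),\qquad|u_i-\theta_i|\le(|\theta_i|\wedge2a)+\zeta_i.$$

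For the second inequality, note that $|u_i-\theta_i|\le a+|z_i|$ and that $u_i$ lies between $\eta_a(z_i)$ and $\eta_a(z_i)+\theta_i$.

Let the subscripts "in" and "out" denote restriction to the kept and discarded cores. For any thresholds in (4), random or not, (6) gives

$$\|\hat\theta-\theta\|_*\le\|w_{\rm out}\|_*+\|\zeta_{\rm in}\|_*+4a\sqrt D. \tag{16}$$

Call a core *occupied* if its window contains an index with $|\theta_i|>1$. By Lemma 1, occupied cores contribute at most $\beta\kappa D\le D$ to $E\|\zeta_{\rm in}\|^2$. For every other core, $|u_B|\le\zeta_B$.

*Fixed thresholds.* The vector $w_{\rm out}$ belongs to $\Theta$ and is $\lambda$-quiet, so $\|w_{\rm out}\|^2\le H(\lambda)$. Unoccupied cores contribute at most $\beta\sum_be^{-\lambda_b^2/2}\le D$ to $E\|\zeta_{\rm in}\|^2$. Theorem 4(i) follows from (16) and Lemma 6.

*Empirical thresholds: discarded cores.* The restriction of $w$ to all cores with $\|u_B\|\le\lambda_b+2$ is $(\lambda+2)$-quiet. By (7), its norm is at most $\sqrt{H(\lambda)}+2\sqrt D$.

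Consider a level with $m$ cores and a finite comparison threshold $\lambda_j$, and write $k_t=me^{-t^2/2}$. Any other discarded core on this level satisfies $t<\|u_B\|\le t+1$ for an integer $t$ with $\lambda_j+1\le t<\hat t$. For such $t$, (5) gives $N(t)<k_t$. These cores therefore contribute at most

$$\sum_{t\ge\lambda_j+1}(t+1)^2k_t\le me^{-\lambda_j^2/2}\sum_{t\ge1}(t+1)^2e^{1/2-t}\le Cme^{-\lambda_j^2/2}$$

to $\|w_{\rm out}\|^2$. Summing over levels and using feasibility,

$$\|w_{\rm out}\|\le\sqrt{H(\lambda)}+C\sqrt D. \tag{17}$$

*Empirical thresholds: kept cores.* Consider any level, with $m$ cores of which $d$ are occupied, and define $k_t$ as above. Put

$$Z(t)=\sum_b\|\zeta_B\|^21\{\|\zeta_B\|>t\},$$

where the sum is over the level. Its unoccupied cores contribute at most $Z(\hat t)$ to $\|\zeta_{\rm in}\|^2$. Let $t_0$ be the least nonnegative integer with $k_{t_0}\le4(d+g)$. Lemma 1 gives

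$$EZ(\hat t)1\{\hat t\ge t_0\}\le EZ(t_0)\le4\beta(d+g).$$

For $t<t_0$, let $N_b(t)$ count the cores of the level whose windows $B'$ are disjoint from $B$ and satisfy $\|\zeta_{B'}\|>t$. This count is independent of $\zeta_B$. At most $g$ windows meet any given window, so $\hat t=t$ implies

$$N_b(t)\ge k_t-d-g\ge3k_t/4.$$

The same bound on intersections, with Lemma 1, gives

$$EN_b(t)\le\beta e^{-t}k_t\le k_t/3,\qquad\operatorname{Var}N_b(t)\le gEN_b(t)\le e^{-t}k_t/3.$$

By Chebyshev's inequality, $P(N_b(t)\ge3k_t/4)\le2e^{-t}/k_t$. Using independence in each summand of $Z(t)$, we get

$$EZ(t)1\{\hat t=t\}\le\beta k_t\cdot2e^{-t}/k_t=2\beta e^{-t}.$$

Thus $EZ(\hat t)\le4\beta(d+g)+4\beta\le4\beta d+3$. The numbers $d$ sum over the levels to at most $\kappa D$, so $E\|\zeta_{\rm in}\|^2\le C(D+J)$. Theorem 4(ii) follows from (16), (17) and Lemma 6. ∎

*Proof of Theorem 5.* The restriction of $(|\theta|-|z|)_+$ to the discarded cores is bounded by $|y|$, and so is $(\lambda+\sqrt L+2)$-quiet. By (6) and (7),

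$$\|\theta_{\rm out}\|_*\le\sqrt{H(\lambda)}+(\sqrt L+3)\sqrt D.$$

The loss on a kept core is $\|z_b\|^2$. At most $\kappa D$ windows have $\|\theta_B\|\ge1$, because $\sum_b(\|\theta_B\|^2\wedge1)\le\kappa D$. Their cores contribute at most $\kappa LD$ in expectation.

Any other core is kept only if $X=\|z_B\|-\sqrt L$ exceeds $\lambda_b+1$. Gaussian concentration gives $P(X>x)\le e^{-x^2/2}$ for $x\ge0$. Since $\|z_B\|^2\le2L+2X^2$, integration gives

$$E\|z_B\|^21\{X>\lambda_b+1\}\le\{2L+4+2(\lambda_b+1)^2\}e^{-(\lambda_b+1)^2/2}\le CLe^{-\lambda_b^2/2}.$$

These terms sum to at most $CLD$, which proves the inequality. The final assertion follows from Lemma 6. ∎

### 6.7 Proof of Theorem 6

Clearly $R\le R_0$. For the other inequality, take a $\mathcal B$-rule $\hat\theta$ and fix a color. Replace the data outside the cores of that color by independent pure noise. Apply $\hat\theta$, retain its output on those cores, and average over the artificial noise.

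The output on a core $b$ now depends only on $y_b$. The modified data have a mean in $\Theta$, by solidity. Jensen's inequality therefore bounds the risk on this color by $M(\hat\theta)$. Adding over the colors proves (i).

In (ii) and (iii), color the cores cyclically with $\nu=k+1$ and $\nu=2$ colors respectively. In both cases the class is $\Theta_{K,\nu}$, and $D=\nu K$ for large $n/K$. The problems with and without rims are homogeneous with one level. Their common threshold satisfies $(\lambda^0)^2\sim2\log(n/K)$.

With rims, the window of any point of an arc contains the whole arc. A quiet vector thus has energy at most $(\lambda^0)^2$ on each arc. Widely separated spikes attain this bound, so $H(\lambda^0)=K(\lambda^0)^2$.

Without rims, each arc meets at most $\nu$ cores, and each core carries energy at most $(\lambda^0)^2$. Widely separated arcs that each meet $\nu$ cores attain this bound, so $H(\lambda^0)=\nu K(\lambda^0)^2$.

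In each case $H(\lambda^0)/D\to\infty$ and $\log(\kappa L)=o(H(\lambda^0)/D)$. Theorem 3, divided by $\sqrt D$, shows that the minimax risk is asymptotic to $H(\lambda^0)$. ∎
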